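\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\Z}{\mathbf Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\card}{card}

\title[Alternate minimization and infinite matrices]{Alternate minimization and infinite doubly stochastic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B51, 05C81, 20F65.}
\keywords{Alternate minimization, Sinkhorn limits, band matrices, recurrence, growth of groups.}

\begin{document}

\begin{abstract}
Cohen and Nathanson proved that a finite matrix that becomes doubly stochastic after finitely many alternate column and row scalings needs at most two of them. For band matrices indexed by an infinite connected graph of bounded degree, this is true if and only if the graph is recurrent. On $\Z^d$, and on every group of polynomial growth of degree $d\geq 1$, the greatest possible number of scalings is $\lceil d/2\rceil+1$. On every other infinite finitely generated group, a single doubly stochastic matrix can be reached in any prescribed number of scalings.
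\end{abstract}

\maketitle

\section{The alternate minimization algorithm on a graph}

Throughout, $G$ is an infinite connected graph of bounded degree, with vertex set $V$ and graph distance $\dist$. We write $v\sim w$ if $v$ and $w$ are adjacent, and a sum over $v\sim w$ runs over ordered pairs unless one vertex is fixed. Choose a vertex $o$, let $B(r)$ be the closed ball of radius $r$ about $o$, and let $\beta(r)=\card B(r)$.

A matrix $A=(A(v,w))_{v,w\in V}$ has \emph{width at most $b$} if $A(v,w)=0$ whenever $\dist(v,w)>b$. A \emph{band matrix} on $G$ is a nonnegative matrix of finite width with no zero row and no zero column. Its row sums and column sums are finite and positive. It is \emph{row stochastic} if every row sum is $1$, \emph{column stochastic} if every column sum is $1$, and \emph{doubly stochastic} if both conditions hold.

\emph{Row scaling} divides every row by its sum, and \emph{column scaling} divides every column by its sum. Put $A^{(0)}=A$, and obtain $A^{(\ell)}$ from $A^{(\ell-1)}$ by column scaling if $\ell$ is odd and by row scaling if $\ell$ is even. This is Sinkhorn's \emph{alternate minimization algorithm}. (Starting with the rows amounts to replacing $A$ by its transpose $A^t$.) The \emph{length} of $A$ is the least $L$, if there is one, for which $A^{(L)}$ is doubly stochastic. The sequence is constant from then on, and $S(A)=A^{(L)}$ is the \emph{Sinkhorn limit} of $A$.

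The same definitions apply to finite matrices. Nathanson~\cite{nath1} proved that a positive $2\times2$ matrix of finite length has length at most $2$. He asked whether the finite lengths of positive $n\times n$ matrices have an upper bound $L^*(n)$. Ekhad and Zeilberger~\cite{ekha-zeil} and Nathanson~\cite{nath2} gave examples with $n\geq3$ that lead to length $2$, and Cohen and Nathanson~\cite{cohe-nath} answered the question.

\begin{theorem}[Cohen and Nathanson]\label{thm:CN}
A nonnegative $n\times n$ matrix with positive row and column sums and with finite length has length at most $2$.
\end{theorem}

This bound does not depend on $n$, and so one might expect it to hold for band matrices. It does not.

For example, let $G$ be the $3$-regular tree. There are functions $x:V\to\{1,4\}$ and $y:V\to\{6,9\}$ with the following properties. On the three neighbors of any vertex $w$, the values of $y$ are $9,9,6$, and the values of $x$ are $4,4,1$ if $y(w)=9$ and $4,1,1$ if $y(w)=6$. Each list contains both possible values, so $x$ and $y$ can be defined by working outward from $o$. Let $A(v,w)=x(v)$ if $v\sim w$, and $A(v,w)=0$ otherwise. For $v\sim w$ we find
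\[
A^{(1)}(v,w)=\frac{x(v)}{y(w)},\qquad
A^{(2)}(v,w)=\frac{18}{7y(w)},\qquad
A^{(3)}(v,w)=\frac13 .
\]
The column sums of $A^{(2)}$ are $6/7$ and $9/7$. Thus, $A$ has length $3$.

Let $L^*(G)$ be the supremum of the finite lengths of band matrices on $G$. How does $L^*(G)$ depend on the graph? We prove the following.
\begin{enumerate}
\item $L^*(G)=2$ if and only if simple random walk on $G$ is recurrent (Theorem~\ref{thm:recurrence}).
\item For every $d\geq1$,
\[
L^*(\Z^d)=\left\lceil \frac d2\right\rceil+1,
\]
and the same formula holds for every Cayley graph with polynomial growth of degree $d$ (Theorem~\ref{thm:nilpotent}).
\item On every other infinite Cayley graph, one doubly stochastic band matrix is the Sinkhorn limit of matrices of all finite lengths (Theorem~\ref{thm:all}).
\end{enumerate}

The upper bounds assume nothing about the sizes of the coordinates. The matrices constructed for the lower bounds have the form $XSY$, where $X$ and $Y$ are diagonal with diagonal coordinates in $[3/4,5/4]$, and $S$ is a symmetric doubly stochastic matrix whose coordinates $S(v,w)$ with $\dist(v,w)\leq1$ are bounded away from $0$.

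Convergence of the algorithm for finite matrices goes back to Sinkhorn~\cite{sink} and Sinkhorn and Knopp~\cite{sink-knop}, and Idel~\cite{idel} surveys the subject. The existence of scalings of infinite matrices was considered by Netanyahu and Reichaw~\cite{neta-reic}, but finite termination seems to have been studied only in the finite case. Our upper bounds localize the orthogonality argument of~\cite{cohe-nath} by means of Caccioppoli estimates, a standard device for proving Liouville theorems on graphs (see Hua and Jost~\cite{hua-jost}). The idea of increasing the length by running the algorithm backward appears in~\cite{nath2}. Other borrowed ideas are credited where they are used.

\section{Upper bounds for the number of steps}

Functions on $V$ are treated as column vectors. Their products and quotients are pointwise, $\one$ is the constant function $1$, and $\|\cdot\|$ is the supremum norm. The notation $a\ll a'$ means that $a\leq Ca'$ for some constant $C$.

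Let $S$ be a doubly stochastic band matrix. Put $S_j=S$ for odd $j$ and $S_j=S^t$ for even $j$. An \emph{$m$-chain} for $S$ is a sequence of positive functions $u_1,\ldots,u_m$ on $V$ such that $u_1\neq\one$ and, with $u_0=\one$,
\begin{equation}\label{eq:chain}
S_ju_j=\frac1{u_{j-1}}\qquad\text{for } j=1,\ldots,m.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $L\geq2$.
\begin{enumerate}
\item[(a)] If the band matrix $A$ has length $L$, then $S(A)$ or its transpose has an $(L-1)$-chain of bounded functions.
\item[(b)] If a symmetric doubly stochastic band matrix $S$ has an $(L-1)$-chain, then there are positive diagonal matrices $X$ and $Y$ such that $XSY$ has length $L$ and Sinkhorn limit $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $0\leq j\leq L$, let $A_j=A^{(L-j)}$ if $L$ is odd, and let $A_j$ be the transpose of $A^{(L-j)}$ if $L$ is even. Put $S=A_0$. The matrix $A_{j-1}$ comes from $A_j$ by column scaling for odd $j$ and by row scaling for even $j$. Let $\sigma_j$ be the vector of column sums of $A_j$ for odd $j$, and of row sums for even $j$. Define $u_{-1}=u_0=\one$ and $u_j=\sigma_ju_{j-2}$. By induction,
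\begin{equation}\label{eq:Aj}
A_j=\begin{cases}
\diag(u_{j-1})\,S\,\diag(u_j)&\text{if $j$ is odd,}\\
\diag(u_j)\,S\,\diag(u_{j-1})&\text{if $j$ is even.}
\end{cases}
\end{equation}
Let $1\leq j\leq L-1$. The matrix $A_j$ is the result of a scaling, and is row stochastic for odd $j$ and column stochastic for even $j$. This is~\eqref{eq:chain}. Moreover, the coordinates of $A_j$ are at most $1$, and each row and column has a bounded number of nonzero coordinates. Hence $\sigma_j$ and $u_j$ are bounded. Finally, $u_1=\sigma_1\neq\one$ because $A_1$ is row stochastic but not doubly stochastic.

(b) Put $u_{-1}=u_L=\one$, and define $A_0,\ldots,A_L$ by~\eqref{eq:Aj}. For odd $j\leq L$, the matrix $A_{j-1}$ is column stochastic and differs from $A_j$ by a positive diagonal factor on the right, so it is the column scaling of $A_j$. For even $j\geq2$ it is, in the same way, the row scaling of $A_j$. The vector of column sums of $A_1$ is $u_1\neq\one$. Scaling fixes doubly stochastic matrices, so none of $A_1,\ldots,A_L$ is doubly stochastic. The required matrix is $A_L$ if $L$ is odd and $A_L^t$ if $L$ is even.
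\end{proof}

Consider an $m$-chain of bounded functions. By~\eqref{eq:chain}, the functions $1/u_j$ with $j<m$ are also bounded. Put $f_j=u_j-\one$, so that $f_0=0$ and $f_1\neq0$.

\begin{lemma}\label{lem:identity}
For every summable function $\omega\geq0$ on $V$ and for $1\leq j<m$,
\begin{equation}\label{eq:identity}
\sum_{V}\frac{\omega f_j^2}{u_j}
=\sum_{V}\frac{\omega f_{j-1}f_{j+1}}{u_{j-1}}
+\sum_{v,w}\bigl(\omega(w)-\omega(v)\bigr)S_{j+1}(v,w)f_j(v)f_{j+1}(w).
\end{equation}
\end{lemma}

\begin{proof}
From~\eqref{eq:chain} and $S_j\one=\one$ we get $S_jf_j=-f_{j-1}/u_{j-1}$ and $S_{j+1}f_{j+1}=-f_j/u_j$. Since $S_j=S_{j+1}^t$, it follows that
\begin{align*}
\sum_V\frac{\omega f_j^2}{u_j}&=-\sum_{v,w}\omega(v)S_{j+1}(v,w)f_j(v)f_{j+1}(w),\\
\sum_V\frac{\omega f_{j-1}f_{j+1}}{u_{j-1}}&=-\sum_{v,w}\omega(w)S_{j+1}(v,w)f_j(v)f_{j+1}(w).
\end{align*}
All sums converge absolutely. Subtract the second equation from the first.
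\end{proof}

For a finite matrix we may take $j=1$ and $\omega=\one$ in~\eqref{eq:identity}. The right side vanishes, and we recover Theorem~\ref{thm:CN}. For an infinite matrix the last sum has to be estimated. We use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:CS}
\sum_{v,w}S_j(v,w)|\varphi(v)\psi(w)|\leq\Bigl(\sum_V\varphi^2\Bigr)^{1/2}\Bigl(\sum_V\psi^2\Bigr)^{1/2}.
\end{equation}

The graph $G$ is \emph{recurrent} if simple random walk on $G$ returns to its starting point with probability $1$, and \emph{transient} otherwise. If $G$ is recurrent, then for every vertex $v_0$ there are finitely supported functions $\chi$ with $\chi(v_0)=1$ and with arbitrarily small energy
\[
\cE(\chi)=\sum_{v\sim w}\bigl(\chi(v)-\chi(w)\bigr)^2
\]
(Woess~\cite[Theorem 2.12]{woes}).

\begin{theorem}\label{thm:upper-recurrent}
If $G$ is recurrent, then $L^*(G)\leq2$.
\end{theorem}

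\begin{proof}
If not, then by Lemma~\ref{lem:chain} some $S$ has a $2$-chain of bounded functions. Let $\chi$ be finitely supported. The implied constants below do not depend on $\chi$. Join each pair $v,w$ with $S_2(v,w)>0$ by a shortest path. These paths have bounded length, and each edge lies on a bounded number of them. Therefore,
\[
\sum_{v,w}S_2(v,w)\bigl(\chi(w)-\chi(v)\bigr)^2\ll\cE(\chi).
\]
Let $a=(\sum_V\chi^2f_1^2)^{1/2}$. Apply~\eqref{eq:identity} with $j=1$ and $\omega=\chi^2$, and write
\[
\omega(w)-\omega(v)=2\chi(v)\bigl(\chi(w)-\chi(v)\bigr)+\bigl(\chi(w)-\chi(v)\bigr)^2.
\]
The functions $u_1$, $f_1$, and $f_2$ are bounded, so the Cauchy--Schwarz inequality gives $a^2\ll a\,\cE(\chi)^{1/2}+\cE(\chi)$. Hence $a^2\ll\cE(\chi)$. If $\chi(v_0)=1$, then $f_1(v_0)^2\leq a^2$. By recurrence, $f_1(v_0)=0$ for every $v_0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper-growth}
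Let $k$ be a positive integer. If $\beta(r)\ll r^{2k}$ for $r\geq1$, then $L^*(G)\leq k+1$.
\end{theorem}

\begin{proof}
If not, then some $S$ has a $(k+1)$-chain of bounded functions. For $R\geq1$, let
\[
\omega(v)=e^{-\dist(o,v)/R}\qquad\text{and}\qquad a_j=\Bigl(\sum_V\omega f_j^2\Bigr)^{1/2}.
\]
The implied constants below do not depend on $R$. We have
\[
\sum_V\omega\leq\sum_{i=0}^\infty e^{-i}\beta\bigl((i+1)R\bigr)\ll R^{2k},
\]
and so $a_{k+1}\ll R^k$. Because $S$ has finite width,
\begin{equation}\label{eq:omega}
|\omega(w)-\omega(v)|\ll R^{-1}\sqrt{\omega(v)\omega(w)}\qquad\text{if }S_{j+1}(v,w)>0.
\end{equation}
From~\eqref{eq:identity}, \eqref{eq:CS}, and~\eqref{eq:omega} we obtain
\[
a_j^2\ll\bigl(a_{j-1}+R^{-1}a_j\bigr)a_{j+1}\qquad\text{for }j=1,\ldots,k.
\]
If $a_{j-1}\ll R^{-1}a_j$, then this inequality implies $a_j\ll R^{-1}a_{j+1}$. Since $a_0=0$, the latter estimate holds for all $j=1,\ldots,k$. It follows that
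\[
a_2\ll R\qquad\text{and}\qquad a_1\ll1.
\]
Letting $R\to\infty$, we see that $\sum_Vf_1^2$ is finite.

Let $F$ be a finite subset of $V$. Apply~\eqref{eq:identity} again with $j=1$, and separate the terms with $v\in F$ from the others. By~\eqref{eq:CS} and~\eqref{eq:omega},
\[
a_1^2\ll\frac{\card F}{R}+\frac{a_2}{R}\Bigl(\sum_{V\setminus F}f_1^2\Bigr)^{1/2},
\]
with a constant independent of $F$. Let $R\to\infty$, and then let $F$ increase to $V$. We get $\sum_Vf_1^2=0$, a contradiction.
\end{proof}

\section{Construction of matrices of given length}\label{sec:construction}

We first replace the nonlinear equations~\eqref{eq:chain} by a triangular linear system whose matrix may have negative coordinates. The method is to split functions into even and odd parts, as in the theory of $2$-lifts of graphs (Bilu and Linial~\cite{bilu-lini}).

Fix an integer $b\geq1$, and let $N$ be the greatest cardinality of a ball of radius $b$ in $G$. Fix a family of disjoint two-element sets $\{i^+,i^-\}\subseteq V$, indexed by $i\in\cI$, with $\dist(i^+,i^-)\leq b$. Let $\tau$ be the involution of $V$ that interchanges $i^+$ and $i^-$ for every $i$ and fixes all other vertices. A function $p$ is \emph{even} if $p\circ\tau=p$, and a function $q$ is \emph{odd} if $q\circ\tau=-q$. An even or odd function is regarded as a function on $\cI$ by evaluating it at $i^+$. This identifies the odd functions with the functions on $\cI$.

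Let $\Pi$ be the matrix of the projection $u\mapsto(u+u\circ\tau)/2$. Let $Q$ be the symmetric doubly stochastic matrix of width at most $b$ with $Q(v,w)=1/N$ for $0<\dist(v,w)\leq b$. We have $\Pi(v,v)\geq1/2$ and $Q(v,v)\geq1/N$. Thus,
\[
P=\tfrac34\Pi+\tfrac14\Pi Q\Pi
\]
is a symmetric doubly stochastic band matrix with $P(v,w)\geq1/(16N)$ whenever $\dist(v,w)\leq b$. It annihilates odd functions. On bounded even functions it acts as $\frac34(I+\frac13\Pi Q)$, so it has an inverse $P^{-1}$ on that space, of norm at most $2$.

A real symmetric $\cI\times\cI$ matrix $T$ is \emph{admissible} if its coordinates have absolute value at most $1/(16N)$, and $T(i,l)=0$ unless $\{i^+,i^-,l^+,l^-\}$ has diameter at most $b$. Define the $V\times V$ matrix $\widehat T$ by
\[
\widehat T(i^+,l^+)=\widehat T(i^-,l^-)=\tfrac12T(i,l),\qquad
\widehat T(i^+,l^-)=\widehat T(i^-,l^+)=-\tfrac12T(i,l),
\]
with all other coordinates $0$. Then
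\[
S_T=P+\widehat T
\]
is a symmetric doubly stochastic band matrix, $S_T(v,w)\geq1/(32N)$ whenever $\dist(v,w)\leq b$, and
\begin{equation}\label{eq:split}
S_T(p+q)=Pp+Tq\qquad\text{for even $p$ and odd $q$.}
\end{equation}

\begin{lemma}\label{lem:linear}
Let $q_1,\ldots,q_m$ be odd functions with $\|q_j\|\leq8^{-m}$. The recursion
\[
p_1=\one,\qquad u_j=p_j+q_j,\qquad \kappa_j=\frac1{p_j^2-q_j^2},\qquad p_{j+1}=P^{-1}(\kappa_jp_j)
\]
is well defined for $j\leq m$, with $3/4\leq u_j\leq5/4$ and $0<\kappa_j\leq2$. The even function $\kappa_j$ depends only on $q_1,\ldots,q_j$. If $q_1\neq0$, and if $T$ is an admissible matrix such that
\begin{equation}\label{eq:linear}
Tq_1=0\qquad\text{and}\qquad Tq_{j+1}=-\kappa_jq_j\quad\text{for }1\leq j<m,
\end{equation}
then $u_1,\ldots,u_m$ is an $m$-chain for $S_T$.
\end{lemma}

\begin{proof}
Let $\delta_j=8^{j-1-m}$. Suppose that $j\leq m$, that $p_j$ is even, and that $\|p_j-\one\|\leq\delta_j$, as is true for $j=1$. Then $\|u_j-\one\|\leq2\delta_j\leq1/4$. Since $1/\kappa_j=u_j\cdot(u_j\circ\tau)$, we have $0<\kappa_j\leq16/9$. Also, $\kappa_jp_j=\Pi(1/u_j)$, and so
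\[
\|p_{j+1}-\one\|\leq2\,\|1/u_j-\one\|\leq8\delta_j=\delta_{j+1}.
\]
This proves the first assertions. By~\eqref{eq:split} and~\eqref{eq:linear}, we have $S_Tu_1=\one$ and
\[
S_Tu_{j+1}=\kappa_j(p_j-q_j)=\frac1{u_j}.\qedhere
\]
\end{proof}

We shall solve~\eqref{eq:linear} by choosing the functions $q_j$ first and the matrix $T$ afterward. What is needed is an inequality of Hardy type. For bounded nonnegative functions $g$ and $h$ on $V$, write $g\prec h$ if there is a constant $C$ such that
\begin{equation}\label{eq:hardy}
\sum_vg(v)^2|\varphi(v)|\leq C\sum_{v\sim w}\min\bigl(g(v),g(w)\bigr)\,h(v)\,|\varphi(v)-\varphi(w)|
\end{equation}
for all finitely supported functions $\varphi$.

\begin{lemma}\label{lem:dual}
If $g\prec h$, then there is a constant $C'$ with the following property. For every function $\kappa$ with $\|\kappa\|\leq2$, there is a real matrix $D$ of width at most $1$, with coordinates of absolute value at most $C'$, such that
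\[
Dh=\kappa g\qquad\text{and}\qquad D^tg=0.
\]
\end{lemma}

\begin{proof}
Let $\mu(v,w)=\min(g(v),g(w))$. For finitely supported $\varphi$, define a function on ordered pairs of adjacent vertices by
\[
(\Lambda\varphi)(v,w)=\mu(v,w)h(v)\bigl(\varphi(v)-\varphi(w)\bigr).
\]
By~\eqref{eq:hardy}, the linear functional $\Lambda\varphi\mapsto\sum_V\kappa g^2\varphi$ is well defined on the range of $\Lambda$, and has norm at most $2C$ with respect to the $\ell^1$ norm. The Hahn--Banach theorem gives numbers $\psi(v,w)\in[-2C,2C]$ such that
\begin{equation}\label{eq:HB}
\sum_V\kappa g^2\varphi=\sum_{v\sim w}\psi(v,w)\mu(v,w)h(v)\bigl(\varphi(v)-\varphi(w)\bigr)
\end{equation}
for all finitely supported $\varphi$. Define
\[
D(v,v)=\sum_{w:\,w\sim v}\psi(v,w)\frac{\mu(v,w)}{g(v)},\qquad
D(w,v)=-\psi(v,w)\frac{\mu(v,w)}{g(w)}\quad\text{for }w\sim v,
\]
where $0/0$ means $0$, and let all other coordinates be $0$. The coordinates are bounded by $2C$ times the maximum degree of $G$. The terms of $(D^tg)(v)$ cancel in pairs, so $D^tg=0$. Taking for $\varphi$ in~\eqref{eq:HB} the indicator function of a vertex $x$, we get $\kappa(x)g(x)^2=g(x)(Dh)(x)$. If $g(x)=0$, then row $x$ of $D$ is zero. Hence $Dh=\kappa g$.
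\end{proof}

To make room for the pairs $\{i^+,i^-\}$, we cut the graph into pieces. Given a positive integer $M$, choose a maximal set of vertices with pairwise distances greater than $2M$, and assign each vertex of $G$ to a nearest member of this set. This partitions $V$ into sets that we call \emph{$M$-cells}. Every $M$-cell contains a ball of radius $M$ and has diameter at most $4M$. Two different cells are \emph{adjacent} if an edge of $G$ joins them. The union of two adjacent cells has diameter at most $8M+1$.

\begin{theorem}\label{thm:tower}
Let $m\geq1$. Suppose that there are bounded nonnegative functions
\[
g_1\prec g_2\prec\cdots\prec g_m
\]
on $V$ with $g_1\neq0$. Then there is a band matrix on $G$ of length $m+1$.
\end{theorem}

\begin{proof}
Let $M=2m$, and let $G'$ be the adjacency graph on the set $V'$ of $M$-cells. It is infinite and connected, and has bounded degree. For $c\in V'$, let
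\[
\tilde g_j(c)=\Bigl(\sum_{v\in c}g_j(v)^2\Bigr)^{1/2}.
\]
These functions are bounded. Apply~\eqref{eq:hardy} to functions $\varphi$ that are constant on cells. Since $g_j(v)\leq\tilde g_j(c)$ for $v\in c$, and since two cells are joined by a bounded number of edges, we obtain $\tilde g_j\prec\tilde g_{j+1}$ on $G'$. Let $C'$ be a constant for which Lemma~\ref{lem:dual} holds for all of these relations.

A cell contains a ball of radius $2m$, and so has more than $2m$ vertices. Choose $m$ disjoint pairs of vertices in each cell. We use these pairs, with $b=8M+1$ and $\cI=V'\times\{1,\ldots,m\}$. Call $V'\times\{j\}$ the $j$th \emph{layer} of $\cI$. Choose $\varepsilon\in(0,1)$ so that $\varepsilon C'\leq1/(16N)$ and $\varepsilon\|\tilde g_j\|\leq8^{-m}$ for all $j$. Let $q_j$ equal $\varepsilon^{m+1-j}\tilde g_j$ on the $j$th layer and $0$ on the other layers. Lemma~\ref{lem:linear} now determines the functions $\kappa_j$.

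For $1\leq j<m$, apply Lemma~\ref{lem:dual} on $G'$ to the restriction of $\kappa_j$ to the $j$th layer. We get a matrix $D_j$ with
\[
D_j\tilde g_{j+1}=\kappa_j\tilde g_j\qquad\text{and}\qquad D_j^t\tilde g_j=0.
\]
Let $T$ be the block matrix with $-\varepsilon D_j$ in position $(j,j+1)$, with $-\varepsilon D_j^t$ in position $(j+1,j)$, and with zero blocks elsewhere. It is admissible. Because $D_j^t\tilde g_j=0$, the blocks below the diagonal contribute nothing to $Tq_1,\ldots,Tq_m$. Thus, $Tq_1=0$, and $Tq_{j+1}$ is supported on the $j$th layer, where it equals
\[
-\varepsilon\cdot\varepsilon^{m-j}D_j\tilde g_{j+1}=-\kappa_jq_j.
\]
By Lemma~\ref{lem:linear}, the matrix $S_T$ has an $m$-chain. Now apply Lemma~\ref{lem:chain}(b).
\end{proof}

For example, the case $m=1$ and $g_1=\one$ shows that $L^*(G)\geq2$ for every $G$.

\section{Finite lengths on transient graphs and nilpotent groups}

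\begin{theorem}\label{thm:recurrence}
If $G$ is recurrent, then $L^*(G)=2$. If $G$ is transient, then there is a band matrix on $G$ of length $3$.
\end{theorem}

The proof uses the classical method of deriving a Hardy inequality from a subharmonic or superharmonic function. For this method on graphs, see Keller, Pinchover, and Pogorzelski~\cite{kell-pinc-pogo}.

\begin{proof}
The first statement follows from Theorems~\ref{thm:upper-recurrent} and~\ref{thm:tower}. Let $G$ be transient, and let $\eta(v)$ be the probability that simple random walk started at $v$ never visits $o$. Then $0\leq\eta\leq1$, $\eta(o)=0$, and $\eta$ is not identically $0$. The sum $\sum_{w:\,w\sim v}(\eta(w)-\eta(v))$ vanishes for $v\neq o$, so its product with $\eta(v)$ vanishes for all $v$. Therefore, we may define a bounded nonzero function $g\geq0$ by
\[
g(v)^2=\sum_{w:\,w\sim v}\bigl(\eta(w)-\eta(v)\bigr)^2=\sum_{w:\,w\sim v}\bigl(\eta(w)^2-\eta(v)^2\bigr).
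\]
For finitely supported $\varphi$,
\begin{align*}
\sum_vg(v)^2|\varphi(v)|
&=\frac12\sum_{v\sim w}\bigl(\eta(w)^2-\eta(v)^2\bigr)\bigl(|\varphi(v)|-|\varphi(w)|\bigr)\\
&\leq\sum_{v\sim w}|\eta(w)-\eta(v)|\,|\varphi(v)-\varphi(w)|.
\end{align*}
Since $|\eta(w)-\eta(v)|\leq\min(g(v),g(w))$ for $v\sim w$, we have $g\prec\one$. Apply Theorem~\ref{thm:tower} with $m=2$.
\end{proof}

Let $\Gamma$ be an infinite group with a finite symmetric generating set $\Sigma$ that does not contain the identity. Its \emph{Cayley graph} has vertex set $\Gamma$, with $v\sim vs$ for $s\in\Sigma$. We take $o$ to be the identity. The group is \emph{virtually nilpotent} if it has a nilpotent subgroup of finite index. We need two facts about the function $\beta$.
\begin{enumerate}
\item If $\Gamma$ is virtually nilpotent, then there is a positive integer $d$, the \emph{degree of growth}, such that $r^d\ll\beta(r)\ll r^d$ for $r\geq1$ (Bass~\cite{bass}, Guivarc'h~\cite{guiv}).
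\item If $\Gamma$ is not virtually nilpotent, then $\beta(r)/r^d\to\infty$ for every $d$ (Gromov~\cite{grom}, in the form proved by van den Dries and Wilkie~\cite{drie-wilk}).
\end{enumerate}

\begin{lemma}\label{lem:path}
Let $G$ be a Cayley graph, and let $k\geq1$. If $\beta(r)\gg r^{2k+1}$, then there are bounded nonnegative functions $g_1\prec\cdots\prec g_{k+1}$ with $g_1\neq0$.
\end{lemma}

We use the method of random paths (Lyons and Peres~\cite[Chapter 2]{lyon-pere}), with a path whose position is hard to predict, in the spirit of Benjamini, Pemantle, and Peres~\cite{benj-pema-pere}.

\begin{proof}
For each $i\geq0$ and each element of $B(2^i)$, fix an expression of that element as a product of exactly $2^i$ letters from $\Sigma\cup\{o\}$. Let $\xi_0,\xi_1,\ldots$ be independent, with $\xi_i$ uniformly distributed in $B(2^i)$. Concatenate their expressions, and let $\gamma_n$ be the product of the first $n-1$ letters. Then $\gamma_1=o$, and $\gamma_{n+1}$ is equal or adjacent to $\gamma_n$.

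If $i\geq1$ and $2^i\leq n<2^{i+1}$, then $\gamma_n=\xi_0\cdots\xi_{i-1}\zeta$, where $\zeta$ is a function of $\xi_i$. When all variables except $\xi_{i-1}$ are fixed, at most one value of $\xi_{i-1}$ gives $\gamma_n=v$. Therefore, uniformly in $v$,
\begin{equation}\label{eq:unpredictable}
\Pr(\gamma_n=v)\leq\frac1{\beta(2^{i-1})}\ll n^{-2k-1}.
\end{equation}
For $1\leq j\leq k+1$, define $g_j\geq0$ by
\[
g_j(v)^2=\sum_{n=1}^\infty n^{2j-5/2}\Pr(\gamma_n=v).
\]
The $n$th term is $O(n^{-3/2})$, so $g_j$ is bounded. Also, $g_1(o)\geq1$.

Let $j\leq k$, let $\alpha=2j-5/2$, and let $\varphi$ be finitely supported. By~\eqref{eq:unpredictable} and the Borel--Cantelli lemma, almost surely $\varphi(\gamma_n)=0$ for all large $n$, and so
\[
|\varphi(\gamma_l)|\leq\sum_{n\geq l}|\varphi(\gamma_n)-\varphi(\gamma_{n+1})|.
\]
Multiply by $l^\alpha$, sum over $l\geq1$, and take expectations. Since $\sum_{l\leq n}l^\alpha\leq2n^{\alpha+1}$, we obtain
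\[
\sum_vg_j(v)^2|\varphi(v)|\leq2\sum_{v\sim w}|\varphi(v)-\varphi(w)|\sum_{n=1}^\infty n^{\alpha+1}\rho_n(v,w),
\]
where $\rho_n(v,w)=\Pr(\gamma_n=v\text{ and }\gamma_{n+1}=w)$. This probability is at most $\Pr(\gamma_n=v)$ and at most $\Pr(\gamma_{n+1}=w)$, and $n^\alpha\leq2(n+1)^\alpha$. Thus,
\[
\sum_nn^\alpha\rho_n(v,w)\leq2\min\bigl(g_j(v),g_j(w)\bigr)^2,\qquad
\sum_nn^{\alpha+2}\rho_n(v,w)\leq g_{j+1}(v)^2.
\]
The Cauchy--Schwarz inequality, applied to $\sum_nn^{\alpha+1}\rho_n(v,w)$, gives $g_j\prec g_{j+1}$.
\end{proof}

\begin{theorem}\label{thm:nilpotent}
If $G$ is a Cayley graph of a virtually nilpotent group with degree of growth $d\geq1$, then
\[
L^*(G)=\left\lceil\frac d2\right\rceil+1.
\]
\end{theorem}

\begin{proof}
Let $k=\lceil d/2\rceil-1$, so that $2k+1\leq d\leq2k+2$. Theorem~\ref{thm:upper-growth} gives $L^*(G)\leq k+2$. Theorem~\ref{thm:tower}, together with Lemma~\ref{lem:path} if $k\geq1$, gives a band matrix of length $k+2$.
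\end{proof}

For example, $L^*(\Z^d)=2,2,3,3,4,4$ for $d=1,\ldots,6$. The integer Heisenberg group has degree of growth $4$, and so $L^*=3$ for its Cayley graphs. A matrix on $\Z^d$ of length at least $3$ cannot be invariant under translation by a subgroup of finite index. Indeed, reduction modulo that subgroup would give a finite matrix with the same row and column sums at every step, contrary to Theorem~\ref{thm:CN}.

\section{A limit that is reached in any number of steps}

In Theorem~\ref{thm:tower}, the width of the matrix grows with its length. If $\Gamma$ is not virtually nilpotent, then we can fix the width, and even the Sinkhorn limit. The reason is that the Cayley graph has room for a rapidly growing tree.

Let $W$ be a rooted tree in which every vertex has one or two children. Denote the depth of a vertex $x$ by $\dep(x)$, and its parent by $x'$. Let $\theta$ equal $1$ at the root, and let $\theta(x)$ be $\theta(x')$ divided by the number of children of $x'$.

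\begin{lemma}\label{lem:tree}
Let $G$ be a Cayley graph of a group that is not virtually nilpotent, and let $M$ be a positive integer. There exist a tree $W$ as above and a map $\pi:W\to V$ such that
\begin{enumerate}
\item[(a)] $\pi$ sends adjacent vertices to adjacent vertices;
\item[(b)] the preimage of a set of diameter at most $4M$ has at most $3(4M+1)$ elements;
\item[(c)] the function $(1+\dep)^j\,\theta$ is bounded for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_n$ be the least integer with $\beta(r_n)>16^n$. Since $\beta$ grows faster than every power,
\begin{equation}\label{eq:rn}
r_n=O(2^{\delta n})\qquad\text{for every }\delta>0.
\end{equation}
For a nonempty binary word $s$, let $|s|$ be its number of letters, and let $s'$ be $s$ with the last letter deleted. Choose independent elements $\xi_s$, with $\xi_s$ uniformly distributed in $B(r_{|s|})\setminus\{o\}$. Put $z_\emptyset=o$ and $z_s=z_{s'}\xi_s$. Fix a shortest path from $o$ to each element of the group, and let $J_s$ be the left translate by $z_{s'}$ of the path to $\xi_s$. Thus, $J_s$ is a shortest path from $z_{s'}$ to $z_s$.

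Consider nonempty words $s$ and $y$ such that $n=|s|\geq2$, $|y|\leq n$, and $y\notin\{s',s'0,s'1\}$. Call the pair $(s,y)$ \emph{bad} if $\dist(J_s,J_y)\leq4M$. The word $s'$ is not a prefix of $y$, so $J_y$ does not depend on $\xi_{s'}$. Fix all variables except $\xi_{s'}$. Then $J_s=z\,\xi_{s'}J$, where the element $z$ and the set $J$ are fixed and $\card J\leq r_n+1$. At most $(r_n+1)\beta(4M)$ vertices lie within distance $4M$ of $J_y$. Hence
\[
\Pr\bigl((s,y)\text{ is bad}\bigr)\leq(r_n+1)^2\beta(4M)\,16^{1-n}.
\]
There are at most $2^{2n+1}$ pairs with $|s|=n$. By~\eqref{eq:rn}, the expected number of bad pairs is finite. Fix an outcome with finitely many bad pairs, and a word $s_0$ with $|s_0|\geq2$ that is longer than every word occurring in them.

The words with prefix $s_0$ form a binary tree with root $s_0$. Obtain $W$ by subdividing its edge from $s'$ to $s$ into $\dist(o,\xi_s)$ edges, and let $\pi$ map this subdivided edge, in order, onto $J_s$. This gives (a).

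Let $U\subseteq V$ have diameter at most $4M$. Suppose that $U$ meets $J_s$ for four different words $s$ that properly extend $s_0$. If $s$ is a longest of these, then, since there are no bad pairs among them, all four lie in $\{s',s'0,s'1\}$. This is impossible. A shortest path has at most $4M+1$ vertices in $U$, and (b) follows.

If $x\neq s'$ lies on the subdivided edge from $s'$ to $s$, and $|s|=n$, then $\theta(x)=2^{|s_0|-n}$ and $\dep(x)\leq nr_n$. Now~\eqref{eq:rn} gives (c).
\end{proof}

\begin{theorem}\label{thm:all}
Let $G$ be a Cayley graph of a group that is not virtually nilpotent. There is a symmetric doubly stochastic band matrix $S$ on $G$ with the following property. For every $L\geq0$ there are positive diagonal matrices $X$ and $Y$ such that $XSY$ has length $L$ and Sinkhorn limit $S$.
\end{theorem}

\begin{proof}
Choose $M$ with $\beta(M)\geq12(4M+1)$, and take $W$ and $\pi$ from Lemma~\ref{lem:tree}. Let $W_*$ be a copy of $W$ with the root deleted, and let $\cI$ be the disjoint union of $W$ and $W_*$. The functions $\pi$, $\dep$, and $\lambda=\sqrt\theta$ are defined on both parts of $\cI$. An $M$-cell has at least $\beta(M)$ vertices, and contains $\pi(i)$ for at most $6(4M+1)$ indices $i\in\cI$. We may therefore choose disjoint pairs $\{i^+,i^-\}$, each contained in the cell of $\pi(i)$. We use the construction of Section~\ref{sec:construction} with these pairs and with $b=8M+1$.

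Define the $W_*\times W$ matrix $D$ by
\[
(D\varphi)(x)=\varphi(x)-\frac{\lambda(x)}{\lambda(x')}\,\varphi(x'),
\]
and let
\[
T=\frac1{16N}\begin{pmatrix}0&D^t\\ D&0\end{pmatrix}.
\]
The coordinates of $D$ have absolute value at most $1$, so $T$ is admissible by Lemma~\ref{lem:tree}(a). Put $S=S_T$.

Let $\Phi$ be a function on $W$, and let $\Psi$ be a function on $W_*$, given the value $0$ at the root. Then
\begin{equation}\label{eq:D}
D(\lambda\Phi)(x)=\lambda(x)\bigl(\Phi(x)-\Phi(x')\bigr),\qquad
D^t(\lambda\Psi)(x)=\lambda(x)\bigl(\Psi(x)-\overline\Psi(x)\bigr),
\end{equation}
where $\overline\Psi(x)$ is the mean of $\Psi$ over the children of $x$.

We claim that if $f$ is a function on $\cI$ with $|f|\leq K(1+\dep)^{j-1}\lambda$, where $j\geq1$, then the equation $Tq=f$ has a solution with
\[
|q|\leq16NK(1+\dep)^j\lambda.
\]
Write $16Nf=\lambda H$ on $W$ and $16Nf=\lambda H_*$ on $W_*$. Let $\Phi$ and $\Psi$ vanish at the root, and define
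\[
\Phi(x)=\Phi(x')+H_*(x),\qquad \Psi(x)=\Psi(x')-H(x').
\]
By~\eqref{eq:D}, the function $q$ that equals $\lambda\Phi$ on $W$ and $\lambda\Psi$ on $W_*$ satisfies $Tq=f$. Each of $\Phi(x)$ and $\Psi(x)$ is a sum of $\dep(x)$ terms of absolute value at most $16NK(1+\dep(x))^{j-1}$. This proves the claim.

Let $m\geq1$. By Lemma~\ref{lem:tree}(c), there is an $\varepsilon>0$ such that
\[
\varepsilon(32N)^{m-1}(1+\dep)^{m-1}\lambda\leq8^{-m}\qquad\text{on }\cI.
\]
Let $q_1$ equal $\varepsilon\lambda$ on $W$ and $0$ on $W_*$. By~\eqref{eq:D}, we have $Tq_1=0$. Suppose that $j<m$, and that $q_1,\ldots,q_j$ have been chosen with
\begin{equation}\label{eq:qj}
|q_l|\leq\varepsilon(32N)^{l-1}(1+\dep)^{l-1}\lambda
\end{equation}
for $l\leq j$. These functions have norm at most $8^{-m}$, so they determine the function $\kappa_j$ of Lemma~\ref{lem:linear}, and $0<\kappa_j\leq2$. The claim gives a function $q_{j+1}$ that satisfies $Tq_{j+1}=-\kappa_jq_j$ and~\eqref{eq:qj} with $l=j+1$.

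By Lemma~\ref{lem:linear}, the matrix $S$ has an $m$-chain for every $m$. Lemma~\ref{lem:chain}(b) proves the theorem for $L\geq2$. The matrices $S$ and $2S$ have lengths $0$ and $1$.
\end{proof}

\begin{corollary}
The finite lengths of band matrices on an infinite finitely generated group are bounded if and only if the group is virtually nilpotent.
\end{corollary}

\section{Open problems}

\begin{problem}
Is the length $\lceil d/2\rceil+1$ attained on $\Z^d$ by a matrix of width $1$? Is it attained by a band matrix with bounded integer coordinates?
\end{problem}

\begin{problem}
Suppose that there is a band matrix of length $m+1$ on $G$. Must there be functions $g_1\prec\cdots\prec g_m$ with $g_1\neq0$? The proofs above show that the answer is yes if $m\leq2$, and for all $m$ if $G$ is a Cayley graph.
\end{problem}

\begin{problem}
Do quasi-isometric graphs of bounded degree have the same value of $L^*$?
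\end{problem}

\end{document}
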